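\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cFr}{\Delta^u_r}

\title{Computing a Local Minimizer of a Cardinality-Constrained Index Tracking Problem in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking an index of $n$ assets with at most $r$ of them is an NP-hard problem, and practical methods aim
at a local minimizer. Xu, Lu and Xu proved that an accumulation point of their nonmonotone projected
gradient method is a local minimizer if it holds exactly $r$ assets. Later work removed this condition,
but gave no polynomial bound on the effort needed to reach such a point. In this paper we show that an
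exact local minimizer can be computed in polynomial time on every rational instance. We also propose a
randomized working set method that finds one after at most $r\ln(n/r)+2$ full gradient evaluations in
expectation, for every differentiable convex objective and regardless of conditioning. Its subproblems
are convex and have $O(r^2)$ variables. A variant with the same number of gradient evaluations never
increases the objective, at an extra cost subexponential in $r$. For working sets of size $s\ge 9r^3$
and large $n$, we prove that the iteration count of the method has optimal order over smooth convex
objectives, whereas deterministic methods need about $n/s$ iterations. Finally, we show that finding a
local minimizer becomes NP-hard when the squared tracking error is replaced by the absolute one.
\end{abstract}

\section{Introduction}

An index fund tries to reproduce the returns of a market index. Holding every constituent is expensive,
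so the number of positions is usually limited, and so is the weight of each position. The resulting
selection problem is computationally hard (see, for example, \cite{KaoTate}).

In this paper we study the model of Xu, Lu and Xu \cite{XLX}, namely
\begin{equation}\label{index-track}
\min_{x\in\cFr}\ TE(x):=\|y-Rx\|^2/T .
\end{equation}
The vector $y\in\Re^T$ and the matrix $R\in\Re^{T\times n}$ record the returns of the index and of its
constituents. The feasible set is
\[
\cFr:=\{x\in\Delta:\ \|x\|_0\le r\},\qquad
\Delta:=\Big\{x\in\Re^n:\ \sum_{i=1}^n x_i=1,\ 0\le x_i\le u\ \ \forall i\Big\},
\]
where $\|x\|_0$ counts nonzero entries, $1\le r\le n$ and $1/r\le u\le1$.

Xu, Lu and Xu minimize a function $f$ with Lipschitz gradient over $\cFr$ by a nonmonotone projected
gradient (NPG) method. For convex $f$, their main theorem \cite[Theorem 2.2]{XLX} says that an
accumulation point $x^*$ is a local minimizer if $\|x^*\|_0=r$, and is optimal on its own support
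otherwise. This has been strengthened in several ways. Lu \cite{Lu} obtained stronger stationarity
conditions by adding support changes and swaps. Olikier and Waldspurger \cite{OW} proved that
nonmonotone projected gradient descent over any closed set accumulates only at Bouligand stationary
points; see also Pauwels \cite{Pauwels}. For convex $f$ over $\cFr$, such points are local minimizers
whatever the size of their support. Qian et al.\ \cite{QTPQ} proved convergence of the whole sequence for
nonmonotone methods of this type under the Kurdyka--{\L}ojasiewicz property. These results describe
limits, and they do not bound the work needed to obtain a local minimizer in terms of the size of the
instance. Beck and Hallak \cite{BH} gave methods that solve restricted problems exactly and stop
finitely, because no support is visited twice. The resulting bound is exponential.

It is not evident that a polynomial bound exists. One would like to pick $r$ assets and optimize their
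weights. Some weights may then vanish, which leaves room for a new asset, whose entry may expel others.
This is the pattern of Wolfe's method \cite{Wolfe}, which can take exponentially many steps \cite{DHR}.
Moreover, local minimization is NP-hard for other simple nonconvex problems, such as quadratic
programming over a polytope \cite{AZ}.

In this paper we replace the asymptotic guarantee of \cite{XLX} for convex $f$ by an exact one with an
explicit bound. We show that a local minimizer of \eqref{index-track} is computable in deterministic
polynomial time, with no assumption on rank, conditioning or degeneracy. We then show that
$r\ln(n/r)+2$ full gradient evaluations suffice in expectation, together with convex subproblems whose
size does not depend on $n$. The same number suffices if the output is also required, like an
accumulation point of the NPG method, to be no worse than a given starting point. We complement these
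results with a matching lower bound and with an NP-hardness theorem for the absolute tracking error. To
our knowledge, none of these results was known.

Several of our tools come from earlier work. Backward elimination is a standard heuristic, also in
index tracking \cite{MVB}. The closest result to our analysis of it is a theorem used by Cesarone,
Scozzari and Tardella \cite[Section 4]{CST}: a minimizer of a quadratic function over a polyhedron lies
at the end of a chain of faces, each having an interior minimizer. They use it to enumerate supports from
the bottom up. For $u=1$ and quadratic $f$ it contains the geometric fact behind Theorem \ref{thm:elim}
below, but for $u<1$ the dimension of a face no longer determines the number of assets. Our outer
iteration is Clarkson's reweighting scheme \cite{Clarkson}, with unconditional updates as in \cite{BG} and
an adjustable multiplier as in \cite{AKZ}. We analyze it by the symmetry argument of \cite{GW}. Our descent
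routine is the random facet rule of \cite{Kalai,MSW}. The usual analyses of these schemes need a bound on
the support of the solution of every convex subproblem, and no such bound in terms of $r$ holds here. The
new point is that a global minimizer of the nonconvex problem can take the place of an optimal basis in
the analysis, although it is never computed (Lemma \ref{lem:hit}).

Section \ref{method} presents the method, bounds its number of iterations and solves its subproblems.
Section \ref{lower} contains the lower bounds. Section \ref{conclude} discusses what remains open.

\section{Randomized working set method}\label{method}

In this section we consider the more general problem
\begin{equation}\label{sparse-prob}
\min_{x\in\cFr} f(x),
\end{equation}
where $f:\Re^n\to\Re$ is convex and differentiable. No Lipschitz condition is needed. For
$S\subseteq[n]:=\{1,\ldots,n\}$ let
\[
\Delta(S):=\{x\in\Delta:\ \supp x\subseteq S\},\qquad
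\Delta_m(S):=\{x\in\Delta(S):\ \|x\|_0\le m\}.
\]
We write $P(S)$ for the convex problem $\min\{f(x):x\in\Delta(S)\}$ and $\phi(S)$ for its value, which is
$+\infty$ if $\Delta(S)$ is empty. Note that $\Delta(S)\neq\emptyset$ whenever $|S|\ge r$. As in
\cite{BH}, we assume that the problems $P(S)$ can be solved exactly. For \eqref{index-track} this is no
restriction (see Theorem \ref{thm:main}). Their solutions need not be unique, and any one may be used.
Finally, for $x\in\Delta$ we define the set of improving assets
\[
V(x):=\Big\{j\notin\supp x:\ \nabla_jf(x)<\max_{i\in\supp x}\nabla_if(x)\Big\}.
\]

\bigskip
\noindent{\bf Randomized working set (RWS) method for \eqref{sparse-prob}}\\[5pt]
Fix an integer $\alpha\ge8$ and a point $x^0\in\cFr$. Set $N=\alpha r^2$, $w=(1,\ldots,1)\in\Re^n$ and
$k=0$.
\begin{itemize}
\item[1)] Draw $N$ indices independently, index $j$ having probability $w_j/\sum_iw_i$. Let $W_k$ consist
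of these indices and of $\supp x^k$.
\item[2)] Find a local minimizer $x^{k+1}$ of the subproblem
\begin{equation}\label{subprob}
\min\{f(x):\ x\in\Delta_r(W)\},\qquad W=W_k .
\end{equation}
\item[3)] If $\|x^{k+1}\|_0=r$, stop. Otherwise compute $\nabla f(x^{k+1})$, and stop if
$V(x^{k+1})=\emptyset$.
\item[4)] Multiply $w_j$ by $\alpha$ for every $j\in V(x^{k+1})$. Increase $k$ by one and return to
step 1).
\end{itemize}
\noindent{\bf end}

\begin{remark}
\begin{itemize}
\item[(i)] Step 2) involves at most $\alpha r^2+r$ variables. The full gradient is needed only in
step 3), at most once per iteration.
\item[(ii)] Subproblem \eqref{subprob} is nonconvex. We give two routines for it below, both of which
solve convex problems only.
\end{itemize}
\end{remark}

We begin by describing the local minimizers. Call $x\in\Delta$ \emph{support-optimal} if it solves
$P(\supp x)$. The next lemma is a standard optimality condition (compare \cite{BH}).

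\begin{lemma}\label{lem:opt}
Every local minimizer of $f$ over $\Delta_m(S)$ is support-optimal. For a support-optimal point
$x\in\Delta_m(S)$, the following hold.
\begin{itemize}
\item[(i)] $x$ solves $P(S)$ if and only if $V(x)\cap S=\emptyset$.
\item[(ii)] $x$ is a local minimizer of $f$ over $\Delta_m(S)$ if and only if $\|x\|_0=m$ or $x$ solves
$P(S)$.
\end{itemize}
\end{lemma}

\begin{proof}
A local minimizer $x$ over $\Delta_m(S)$ is also one over the convex subset $\Delta(\supp x)$. This
gives the first claim.

(i) We claim that $x$ solves $P(S)$ if and only if
\begin{equation}\label{pair}
\nabla_jf(x)\ge\nabla_if(x)\quad\mbox{for all $i,j\in S$ with $x_i>0$ and $x_j<u$.}
\end{equation}
The condition is necessary because $e_j-e_i$ is a feasible direction for such $i,j$. It is sufficient
because $z-x$ is a nonnegative combination of these directions for every $z\in\Delta(S)$. Since $x$ is
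support-optimal, the inequalities in \eqref{pair} with $j\in\supp x$ hold. The remaining ones say that
$V(x)\cap S=\emptyset$.

(ii) A solution of $P(S)$ in $\Delta_m(S)$ is clearly a local minimizer. If $\|x\|_0=m$, all points of
$\Delta_m(S)$ near $x$ have the same support as $x$, so $x$ is again a local minimizer. In the remaining
case $\|x\|_0<m$, and (i) provides $j\in S\setminus\supp x$ and $i\in\supp x$ with
$\nabla_jf(x)<\nabla_if(x)$. For small $t>0$, the point $x+t(e_j-e_i)$ belongs to $\Delta_m(S)$ and has
a smaller value.
\end{proof}

The next lemma drives the analysis. Call $j\in S$ \emph{critical} for $S$ if $P(S\setminus\{j\})$ has a
solution $x$ with $\|x\|_0<r$ and $j\in V(x)$. The lemma shows that there are few critical indices, even
when every solution of $P(S)$ has a large support.

\begin{lemma}\label{lem:hit}
Let $z$ be a global minimizer of $f$ over $\Delta_r(S)$.
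\begin{itemize}
\item[(i)] If $x\in\Delta(S)$ is support-optimal, $\|x\|_0<r$ and $V(x)\cap S\neq\emptyset$, then
$V(x)\cap\supp z\neq\emptyset$.
\item[(ii)] Every critical index for $S$ lies in $\supp z$. In particular, there are at most $r$ of them.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:opt}, $x$ is a point of $\Delta_r(S)$ that is not a local minimizer. Hence
$f(z)<f(x)$, and $x$ does not solve $P(\supp x\cup\supp z)$. By Lemma \ref{lem:opt}(i), $V(x)$ meets
$\supp z$.

(ii) Let $j$ be critical and let $x$ be as in the definition. Lemma \ref{lem:opt}(i) gives
$V(x)\cap S=\{j\}$, so $j\in\supp z$ by (i).
\end{proof}

We can now bound the number of outer iterations.

\begin{theorem}\label{thm:outer}
Whichever local minimizers are chosen in step 2), the following hold.
\begin{itemize}
\item[(1)] The RWS method stops with probability one, and its expected number of iterations is at most
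\begin{equation}\label{outer-bound}
1+\frac{r\ln(n/r)+1}{\ln\alpha-1}.
\end{equation}
\item[(2)] Its last iterate $x^*$ is a local minimizer of \eqref{sparse-prob}. If $\|x^*\|_0<r$, then
$x^*$ minimizes $f$ over $\Delta$, and hence is a global minimizer of \eqref{sparse-prob}.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Suppose that iteration $k$ is started, and condition on all earlier iterations. Let $\pi_k$ be the
distribution used in step 1), and let $J_1,\ldots,J_N$ be the indices drawn. Put $\chi_k=1$ if the
iteration reaches step 4), and $\chi_k=0$ otherwise. We first show that, conditionally on the past,
\begin{equation}\label{sampling}
\E\big[\chi_k\,\pi_k(V(x^{k+1}))\big]\le\frac{r}{N+1}.
\end{equation}
Draw one more independent index $J_{N+1}$ from $\pi_k$ and put
$S=\supp x^k\cup\{J_1,\ldots,J_{N+1}\}$. The left side of \eqref{sampling} is the probability that
$\chi_k=1$ and $J_{N+1}\in V(x^{k+1})$. In that event $\|x^{k+1}\|_0<r$. By Lemma \ref{lem:opt}, the
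point $x^{k+1}$ then solves $P(W_k)$, and $J_{N+1}\notin W_k$. Thus $J_{N+1}$ is critical for $S$ and
occurs only once in the list $J_1,\ldots,J_{N+1}$. By Lemma \ref{lem:hit}(ii), at most $r$ positions of
the list have these two properties. The set $S$ does not depend on the order of the list, so all $N+1$
positions are equally likely to have them. This proves \eqref{sampling}.

Let $z$ be a global minimizer of \eqref{sparse-prob}. Fix $Z\supseteq\supp z$ with $|Z|=r$, and define
\[
\Psi(w):=\ln\sum_{i=1}^nw_i-\frac1r\sum_{i\in Z}\ln w_i .
\]
Initially $\Psi=\ln n$, and $\Psi\ge\ln r$ at all times by the arithmetic-geometric mean inequality.
When step 4) is executed, $V(x^{k+1})$ meets $Z$ by Lemma \ref{lem:hit}(i) with $S=[n]$. So that step
changes $\Psi$ by at most
\[
(\alpha-1)\,\pi_k(V(x^{k+1}))-\frac{\ln\alpha}{r}.
\]
Let $X_K$ be the number of executions of step 4) with $k<K$. At most $X_K+1$ of these $K$ iterations
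are started. We sum the changes of $\Psi$, take expectations, and use \eqref{sampling} together with
$(\alpha-1)r/(N+1)\le1/r$. This gives
\[
\ln r-\ln n\ \le\ \frac{\E X_K+1}{r}-\frac{\ln\alpha}{r}\,\E X_K .
\]
Hence $\E X_K\le(r\ln(n/r)+1)/(\ln\alpha-1)$ for every $K$. Letting $K\to\infty$ and adding the last
iteration, we obtain \eqref{outer-bound}.

(2) The point $x^*$ is support-optimal, and either $\|x^*\|_0=r$ or $V(x^*)=\emptyset$. Both claims
follow from Lemma \ref{lem:opt} with $S=[n]$ and $m=r$.
\end{proof}

For $\alpha=8$, the bound \eqref{outer-bound} is at most $r\ln(n/r)+2$. For
$\alpha=\lceil8n^\epsilon\rceil$ with $0<\epsilon\le1$, it is at most $1+r/\epsilon$.

It remains to solve subproblem \eqref{subprob}. From now on $W$ is any subset of $[n]$ with
$\Delta_r(W)\ne\emptyset$. If $|W|\le r$, it suffices to solve $P(W)$, so we assume $|W|>r$.

\bigskip
\noindent{\bf Elimination routine for \eqref{subprob}}
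\begin{itemize}
\item[1)] Set $S_{|W|}=W$.
\item[2)] For $m=|W|-1,\ldots,r$, choose $i\in S_{m+1}$ that minimizes $\phi(S_{m+1}\setminus\{i\})$, and
set $S_m=S_{m+1}\setminus\{i\}$.
\item[3)] Output a solution of $P(S_r)$.
\end{itemize}
\noindent{\bf end}
\bigskip

The routine never reconsiders a discarded asset. The next theorem shows that it has no need to, even
when its output holds fewer than $r$ assets.

\begin{theorem}\label{thm:elim}
The elimination routine solves at most $|W|^2$ problems $P(S)$ with $S\subseteq W$, and its output is a
local minimizer of \eqref{subprob}.
\end{theorem}

\begin{proof}
The number of problems is at most $1+\sum_{m=r+1}^{|W|}m\le|W|^2$. We prove the following statement by
downward induction on $m$:
\begin{equation}\label{claim}
\mbox{every solution $x$ of $P(S_m)$ with $\|x\|_0<m$ solves $P(W)$.}
\end{equation}
This is trivial for $m=|W|$. Let $r\le m<|W|$ and let $x$ be such a solution. Since $|S_{m+1}|=m+1$,
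\[
\Delta_m(S_{m+1})=\bigcup_{i\in S_{m+1}}\Delta(S_{m+1}\setminus\{i\}).
\]
By the choice of $S_m$, the point $x$ is therefore a global minimizer of $f$ over $\Delta_m(S_{m+1})$. As
$\|x\|_0<m$, Lemma \ref{lem:opt}(ii) shows that $x$ solves $P(S_{m+1})$. The induction hypothesis then
shows that it solves $P(W)$, and \eqref{claim} follows.

The output is support-optimal. By \eqref{claim} with $m=r$, it has $r$ nonzero entries or solves $P(W)$.
Lemma \ref{lem:opt}(ii) completes the proof.
\end{proof}

An RWS iteration that ends with $\|x^{k+1}\|_0<r$ cannot increase $f$, since $x^{k+1}$ then solves
$P(W_k)$. With the elimination routine, however, the last iteration might. Our second routine excludes
this. It is built on a recursive procedure ${\rm Pivot}(G,B,x)$, in which $B\subseteq G\subseteq W$,
$|B|=r-1$ and $x$ solves $P(B)$.

\bigskip
\noindent{\bf Descent routine for \eqref{subprob}}\\[5pt]
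Given $\bar x\in\Delta_r(W)$, choose $A$ with $\supp\bar x\subseteq A\subseteq W$ and $|A|=r$. Let $x$
solve $P(A)$. If $\|x\|_0=r$, output $x$. Otherwise obtain $B$ by deleting from $A$ an index at which $x$
vanishes, and output the point returned by ${\rm Pivot}(W,B,x)$. The steps of ${\rm Pivot}(G,B,x)$ are as
follows.
\begin{itemize}
\item[a)] If $G=B$, return $(B,x)$.
\item[b)] Draw $j\in G\setminus B$ uniformly and set $(B',x')={\rm Pivot}(G\setminus\{j\},B,x)$. If
$j\notin V(x')$, return $(B',x')$.
\item[c)] Let $x''$ solve $P(B'\cup\{j\})$. If $\|x''\|_0=r$, abandon all pending calls and output $x''$.
Otherwise obtain $B''$ by deleting from $B'\cup\{j\}$ an index at which $x''$ vanishes, and return
${\rm Pivot}(G,B'',x'')$.
\end{itemize}
\noindent{\bf end}
\bigskip

The test in step b) uses at most $r$ partial derivatives. Below, $H_m=1+\frac12+\cdots+\frac1m$ and
$H_0=0$.

\begin{theorem}\label{thm:descent}
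The descent routine outputs a local minimizer $x$ of \eqref{subprob} with $f(x)\le f(\bar x)$. In
expectation it solves at most $\exp\big(5\sqrt{rH_{|W|}}\big)$ problems $P(S)$, each with $|S|=r$.
\end{theorem}

\begin{proof}
In step c) we have $j\in V(x')$, so $f(x'')<f(x')$ by Lemma \ref{lem:opt}(i). No set $B'\cup\{j\}$ can
therefore occur twice. Hence the routine is finite, and its output has value at most $f(\bar x)$. By
Lemma \ref{lem:opt}(i) and induction over the calls, a call ${\rm Pivot}(G,B,x)$ that is not abandoned
returns a solution of $P(G)$ with fewer than $r$ nonzero entries. Thus the output solves $P(W)$, or is
support-optimal with $r$ nonzero entries. It is a local minimizer by Lemma \ref{lem:opt}(ii).

We now count the executions of step c). Consider a call ${\rm Pivot}(G,B,x)$, and let $z$ minimize $f$
over $\Delta_r(G)$. Say that $i\in G$ is \emph{fixed} if $\phi(G\setminus\{i\})>f(x)$. A fixed index lies
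in the support of every point of $\Delta(G)$ whose value is at most $f(x)$. So it lies in $B$ and in
$\supp z$, and it stays fixed in both recursive calls. Let $C(d,m)$ be the supremum of the expected number
of executions of step c), including those in recursive calls, over all calls with $|G\setminus B|=m$ and
at least $r-d$ fixed indices. Put $C(d,m)=0$ if there is no such call. Then $C(d,0)=C(0,m)=0$.

Take such a call with $d,m\ge1$. It reaches its own step c) only if $j$ is critical for $G$. The critical
indices lie in $\supp z$ by Lemma \ref{lem:hit}(ii), and at least $r-d$ elements of $\supp z$ lie in $B$.
So $G\setminus B$ contains at most $\min\{d,m\}$ critical indices. List them as $j_1,j_2,\ldots$ in such a
way that $\phi(G\setminus\{j_1\})\ge\phi(G\setminus\{j_2\})\ge\cdots$. If step c) is reached with $j=j_l$,
then $f(x'')<f(x')=\phi(G\setminus\{j_l\})$, so $j_1,\ldots,j_l$ become fixed. We thus obtain the
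recurrence of \cite{MSW},
\[
C(d,m)\le C(d,m-1)+\frac1m\sum_{l=1}^{\min\{d,m\}}\big(1+C(d-l,m)\big).
\]
For $t\in(0,1)$ let $\theta_j=(t+t^2+\cdots+t^j)/j$ and $\Pi_m=\prod_{j=1}^m(1-\theta_j)^{-1}$. Since
$\Pi_{m-1}+\theta_m\Pi_m=\Pi_m$, induction on $d+m$ gives
\[
1+C(d,m)\le t^{-d}\,\Pi_m .
\]
Take $t=\zeta/(1+\zeta)$ with $\zeta=\sqrt{r/H_{|W|}}$. Then $\theta_j\le\min\{t,\zeta/j\}$. Hence
$-\ln(1-\theta_j)$ is at most $\ln(1+\zeta)$ for $j\le2\zeta$, and at most $2\zeta/j$ for $j>2\zeta$.
Also $\ln(1+\zeta)\le\ln(1+r)\le H_{|W|}$. For $m\le|W|$ we conclude that
\[
\ln(1+C(r,m))\le\frac r\zeta+2\zeta\ln(1+\zeta)+2\zeta H_m\le5\sqrt{rH_{|W|}} .
\]
The term $1$ on the left accounts for the initial problem $P(A)$.
\end{proof}

We are now in a position to state our result for index tracking. Drawing a random integer from a given
range is counted as one arithmetic operation.

\begin{theorem}\label{thm:main}
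Let $R$, $y$ and $u$ be rational, with entries of bit length at most $\ell$.
\begin{itemize}
\item[(1)] An exact local minimizer of \eqref{index-track} can be computed deterministically in time
polynomial in $n$, $T$ and $\ell$.
\item[(2)] From any $x^0\in\cFr$, the RWS method with $\alpha=8$ finds an exact local minimizer $x^*$ of
\eqref{index-track} in at most $r\ln(n/r)+2$ iterations in expectation. Outside step 2), an iteration
takes $O(nT+r^2\log n)$ arithmetic operations. Moreover, there is a polynomial $p$ such that:
\begin{itemize}
\item[(2a)] with the elimination routine, step 2) takes time at most $p(r,T,\ell)$;
\item[(2b)] with the descent routine started at $\bar x=x^k$, step 2) takes expected time at most
$e^{O(\sqrt{r\ln(2r)})}\,p(r,T,\ell)$, and $TE(x^*)\le TE(x^0)$.
\end{itemize}
\end{itemize}
In each case, an output with fewer than $r$ nonzero entries is a global minimizer.
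\end{theorem}

\begin{proof}
Kozlov, Tarasov and Khachiyan \cite{KTK} proved that a solvable convex quadratic program with rational
data can be solved exactly in time polynomial in its bit size. For $f=TE$, problem $P(S)$ is such a
program. Its data are $y$, $u$ and the columns of $R$ indexed by $S$. So it is solved in time polynomial
in $|S|$, $T$ and $\ell$, and bit lengths do not build up from one problem to the next.

Statement (1) is Theorem \ref{thm:elim} with $W=[n]$. For (2), a gradient of $TE$ costs $O(nT)$
operations, and step 1) costs $O(n+r^2\log n)$ operations by partial sums and binary search. Since
$|W_k|\le8r^2+r$, the other claims in (2) follow from Theorems \ref{thm:outer}, \ref{thm:elim} and
\ref{thm:descent}. The last assertion is Lemma \ref{lem:opt}(ii).
\end{proof}

\section{Hardness results}\label{lower}

In this section we show that the iteration bound of Theorem \ref{thm:outer} has the best possible order,
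that it requires randomization, and that Theorem \ref{thm:main} depends on differentiability. Throughout
the section $u=1$.

\subsection{Results for smooth objectives}

Let $s\ge r$. An \emph{$s$-sparse method} knows $n$ and $r$, and learns about $f$ in rounds. In each round
it chooses a set $S$ with $|S|\le s$, possibly at random and depending on earlier answers. It is then told
$f(x)$ and $\nabla f(x)$ for \emph{all} $x\in\Delta(S)$. At the end it outputs a point of $\cFr$. The NPG
method is $r$-sparse, with one round per point evaluated. The RWS method is $(\alpha r^2+r)$-sparse, with
one round per iteration.

\begin{theorem}\label{thm:lower}
Let $s\ge r\ge2$ and $n=(r-1)m$, where $m\ge2s$ is an integer. There is a finite family of convex
functions with Lipschitz gradients that has the following property. Suppose that an $s$-sparse method
uses at most $K$ rounds and, for each $f$ in the family, outputs a local minimizer of \eqref{sparse-prob}
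with probability at least $1/2$. Then
\[
K+1\ \ge\ \frac{(r-1)\ln m}{6(1+\ln s)} .
\]
If the method is deterministic, then $K+1\ge n/s$.
\end{theorem}

\begin{proof}
We use a locally smoothed maximum of shifted affine functions, a device familiar from lower bounds in
convex optimization \cite{NY,GN}. The additional task here is to rule out local minimizers that could be
found early.

Split $[n]$ into blocks $I_1,\ldots,I_{r-1}$ of size $m$. A \emph{ranking} is a vector $\rho$ that maps
each block bijectively onto $\{1,\ldots,m\}$. Fix one ranking $\rho^0$. The family has one function for
each ranking $\rho$. Write each $t\in\{0,\ldots,n-1\}$ as $t=(b-1)m+l$ with $0\le l<m$, and define
\[
A_t:=\{i\in I_b:\ \rho_i>l\},\qquad
a^t_i:=\begin{cases}
4n^3 & \mbox{if } i\in A_t,\\
\rho_i/(4m) & \mbox{if } i\in(I_1\cup\cdots\cup I_b)\setminus A_t,\\
\rho^0_i/(4m) & \mbox{otherwise.}
\end{cases}
\]
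Let $h_t(x):=-t-\langle a^t,x\rangle$ and
\[
f(x):=\max\Big\{\sum_{t=0}^{n-1}p_th_t(x)-\frac14\|p\|^2:\ p\ge0,\ \sum_{t=0}^{n-1}p_t=1\Big\}.
\]
The function $f$ is convex. The maximizer $p=p(x)$ is the projection of $2h(x)$ onto the unit simplex,
so $\nabla f(x)=-\sum_tp_t(x)a^t$ is Lipschitz. The optimality conditions for $p$ give
\begin{equation}\label{active}
p_\tau(x)>0\quad\Longrightarrow\quad h_\tau(x)\ge h_t(x)-\tfrac12\quad\mbox{for all }t.
\end{equation}

\medskip
\emph{Claim 1. If $x\in\Delta$ and $A_t\cap\supp x=\emptyset$, then $p_\tau(x)=0$ for all $\tau>t$.
Consequently $f(x)$ and $\nabla f(x)$ are determined by $a^0,\ldots,a^t$.}

Indeed, $h_t(x)\ge-t-\frac14$, while $h_\tau(x)\le-t-1$ for $\tau>t$. Now apply \eqref{active}.

\medskip
\emph{Claim 2. The support of every local minimizer $x$ of \eqref{sparse-prob} meets every $A_t$.}

Suppose not, and let $t=(b-1)m+l$ be the least index with $A_t\cap\supp x=\emptyset$. Put
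$g=-\nabla f(x)=\sum_{\tau\le t}p_\tau a^\tau$. Since $x$ is support-optimal and $u=1$, the entries of
$g$ on $\supp x$ have a common value $\lambda=\langle g,x\rangle$. If $p_\tau>0$, then \eqref{active}
gives $\langle a^\tau,x\rangle\le t-\tau+\frac34<n$. Hence $\lambda<n$. For $\tau<t$ the set $A_\tau$
meets $\supp x$, so $4n^3p_\tau\le\lambda<n$. It follows that
\[
1-p_t\le\frac1{4n}.
\]
Assume that $\supp x$ contains two indices $i,j$ of the same block. Neither lies in $A_t$, so we may name
them such that $a^t_j-a^t_i\ge1/(4m)$. Let $\tau<t$. If $i\notin A_\tau$, then
$a^\tau_j-a^\tau_i\ge-\frac14$. If $i\in A_\tau$, then the block is one of $I_1,\ldots,I_b$. In that case
$\rho_j>\rho_i$, so $j\in A_\tau$ and $a^\tau_j=a^\tau_i$. Therefore
\[
g_j-g_i\ge\frac{p_t}{4m}-\frac{1-p_t}{4}\ge\frac3{16m}-\frac1{16n}>0,
\]
which is impossible. So $x$ uses at most one asset of each block, and $\|x\|_0<r$. On the other hand,
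each $j$ in the nonempty set $A_t$ has $g_j\ge4n^3p_t>\lambda$, that is, $j\in V(x)$. This contradicts
Lemma \ref{lem:opt} and proves Claim 2.

\medskip
We now reveal $\rho$ gradually. At \emph{stage} $t=(b-1)m+l$, the known ranks are those in
$I_1\cup\cdots\cup I_b$ outside $A_t$. They determine $A_t$ and $a^0,\ldots,a^t$. Passing to stage $t+1$
reveals which element of $A_t$ has rank $l+1$. We start at stage $0$. When the method chooses $S$, we
advance until $A_t\cap S=\emptyset$ or $t=n$. By Claim 1, the ranks then known determine the answer. We
treat the support of the output as the set chosen in round $K+1$. By Claim 2, the output can be a local
minimizer only if stage $n$ is reached.

For a deterministic method, at each advance we give the rank $l+1$ to an element of $A_t\cap S$. That
element belongs to no later $A_\tau$, so a round advances at most $s$ stages. Completing $\rho$
arbitrarily at the end, we obtain $(K+1)s\ge n$.

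For a randomized method, let $\rho$ be uniformly distributed. Given the ranks known so far and the random
choices of the method, the unknown ranks remain uniform and independent across blocks. Define
\[
\Phi(t):=H_{m-l}+(r-1-b)H_m\quad(t<n),\qquad\Phi(n):=0 .
\]
Suppose that a round starts working on a block that has $\nu$ assets of unknown rank. It leaves $\nu'$ of
them unknown, namely those ranked above every member of $S$ among the $\nu$. This lowers $\Phi$ by
$H_\nu-H_{\nu'}$, and the round passes to the next block only if $\nu'=0$. For $1\le j\le\nu$, we have
$\nu'<j$ only if $S$ contains one of the $j$ top-ranked assets, which has probability at most $js/\nu$.
Hence
\[
\E[H_\nu-H_{\nu'}]=\sum_{j=1}^\nu\frac{\Pr(\nu'<j)}{j}
\le\int_0^\nu\min\Big\{\frac1\xi,\frac s\nu\Big\}\,d\xi=1+\ln s .
\]
Each block after the first one in a round has $\nu=m$, and is exhausted with probability at most
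$s/m\le\frac12$. So a round works on at most $1+1+\frac12+\frac14+\cdots=3$ blocks in expectation, and
lowers $\Phi$ by at most $3(1+\ln s)$ in expectation. The function $\Phi$ is decreasing, and with
probability at least $\frac12$ it falls from $(r-1)H_m$ to $0$. Therefore
$3(1+\ln s)(K+1)\ge\frac12(r-1)H_m\ge\frac12(r-1)\ln m$.
\end{proof}

\begin{remark}
Suppose in addition that $s\ge9r^3$, and take $\alpha=\lfloor(s-r)/r^2\rfloor$. Then the RWS method is
$s$-sparse, and $\alpha\ge\max\{8,s^{1/3}\}$, so that $\ln\alpha-1\ge\frac16\ln s$. By
\eqref{outer-bound} and Markov's inequality, it succeeds with probability at least $\frac12$ within
$O(r\ln m/\ln s)$ rounds. Thus the least possible value of $K+1$ in Theorem \ref{thm:lower} is
\[
\Theta\Big(\frac{r\ln(n/r)}{\ln s}\Big),
\]
with absolute constants. On the same family, the NPG method with any deterministic stepsize and
tie-breaking rules needs at least $n/r-1$ evaluations in the worst case.
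\end{remark}

\subsection{Results for the absolute tracking error}

A common alternative to $TE$ is the absolute tracking error $\|y-Rx\|_1$ (see \cite{RWZ}). It is convex,
and its problems $P(S)$ are linear programs. Nevertheless, Theorem \ref{thm:main}(1) does not extend to it
unless ${\rm P}={\rm NP}$.

\begin{theorem}\label{thm:l1}
Given rational $R,y$ and an integer $r$, it is NP-hard to find a local minimizer of $\|y-Rx\|_1$ over
$\Delta^1_r$.
\end{theorem}

\begin{proof}
We reduce from exact cover by $3$-sets, which is NP-complete \cite{GJ}. An instance consists of a set $U$
with $3q$ elements and triples $C_1,\ldots,C_m\subseteq U$, where $m\ge q\ge1$. The question is whether
$q$ of the triples cover $U$. For $v\in\Re^m$ let
\[
\psi(v):=\sum_{a\in U}\Big|\sum_{j:\,a\in C_j}v_j-\frac1q\sum_{j=1}^mv_j\Big|-\frac1{2q}\sum_{j=1}^mv_j .
\]
Then $|\psi(v)-\psi(v')|\le7\|v-v'\|_1$. Take $n=2m+1$ and $r=2q+1$. Write portfolios as $x=(x_0,v,v')$
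with $v,v'\in\Re^m$, put $e_0=(1,0,0)$, and define
\[
g(x):=\psi(v)+21\sum_{j=1}^mj\,|v_j-v'_j| .
\]
On $\Delta$ we have $1-\frac1{2q}\sum_jv_j\ge0$. So $1+g$ is a sum of absolute values of affine functions
there, and has the form $\|y-Rx\|_1$ with data of polynomial size. Note that
\begin{equation}\label{homog}
g\big((1-t)e_0+tx\big)=t\,g(x)\qquad(0\le t\le1).
\end{equation}
Let $x$ be any local minimizer. We show that an exact cover exists if and only if $x\ne e_0$.

Suppose that an exact cover exists. The portfolio with $v_j=v'_j=1/(2q)$ on the cover has $g=-1/(4q)$, and
the segment joining it to $e_0$ is feasible. By \eqref{homog}, $e_0$ is not a local minimizer.

Conversely, suppose that $x\neq e_0$. We first exclude the case in which $x_0=0$ and $\|x\|_0=r$. Call
$j$ \emph{single} if exactly one of $v_j,v'_j$ is positive. In that case there is a single index $j$,
because $r$ is odd. If $v_l,v'_l>0$ for some $l$, move a small weight $t$ from the single asset to these
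two, in equal parts. If there is no such $l$, there are two single indices $j>l$, and we move the weight
$t$ from the asset of $j$ to that of $l$. Either move keeps the support, lowers the second term of $g$ by
at least $21t$, and raises $\psi(v)$ by at most $14t$. This contradicts local minimality.

Hence $x_0>0$ or $\|x\|_0<r$. The segment from $x$ to $e_0$ is then feasible, and \eqref{homog} gives
$g(x)\le0$. Let $\xi_j=\min\{v_j,v'_j\}$. Then $\|\xi\|_0\le q$ and $\|v-\xi\|_1\le\|v-v'\|_1$, so
\[
0\ge g(x)\ge\psi(\xi)+14\|v-v'\|_1 .
\]
If the triples indexed by $\supp\xi$ missed an element of $U$, we would have
$\psi(\xi)\ge\|\xi\|_1/(2q)$. This would force $\xi=0$ and $v=v'$, that is, $x=e_0$. So these triples,
at most $q$ in number, cover $U$ and form an exact cover.
\end{proof}

\section{Concluding remarks}\label{conclude}

We have shown that a local minimizer of the cardinality-constrained index tracking problem can be
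computed exactly in polynomial time. In expectation, at most $r\ln(n/r)+2$ full gradient evaluations are
needed, whatever the conditioning of the data. The proofs of Theorems \ref{thm:outer}--\ref{thm:descent}
use convexity only through the sufficiency of first-order conditions, so they also cover pseudoconvex
objectives.

Our results concern local minimality. They do not assert the stronger $L$-stationarity or swap
conditions of \cite{BH,Lu}, and we have not tested the method numerically. Three questions remain open.
The first is whether a local minimizer that is no worse than a given portfolio can be found in
polynomial time; Theorem \ref{thm:main}(2b) achieves this up to a factor subexponential in $r$. The second
is whether Theorem \ref{thm:lower} holds for quadratic objectives. The third is to determine the optimal
number of rounds for working sets of size $O(r)$.

\end{document}
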